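# How Many Averages Does a Robust Invariant Center of Positive Definite Tensors Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A center of symmetric positive definite tensors is commonly asked to have a closed form, to commute with changes of coordinates, and to resist outliers. In this paper, we determine the cost of meeting all three demands. We call a center closed-form of size $k$ if it is an arbitrary function of the averages of $k$ fixed bounded Borel features. Consider weighted populations of $n\times n$ tensors, $n\ge2$, with eigenvalues in $[1/L,L]$, $L\ge2$. The center must lie within Thompson distance $\delta\le1$ of any tensor that carries all but a fixed fraction $\varepsilon\in(0,1/2)$ of the weight. Up to factors depending on $n$ and $\varepsilon$, we prove that the least size is $(L/\delta)^n$ under $SL(n)$ or $GL(n)$ equivariance, $(L/\delta)^{n-2}$ under rotation equivariance for $n\ge3$, and $\log(L/\delta)$ without equivariance. The first order is attained by an explicit center built from Gauss quadrature, and also by the center of a new invariant divergence.

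**Index Terms**

Closed-form center; diffusion tensor; equivariance; Gauss quadrature; robustness; spherical functions; total Bregman divergence

## I. INTRODUCTION

Interpolation, segmentation and atlas construction for diffusion tensor images (DTI) all replace a population of symmetric positive definite (SPD) matrices by one representative. The symmetrized Kullback–Leibler (KL) mean [2] and the log-Euclidean mean [3] are computed from a few running sums, but they are sensitive to outliers. The Riemannian median [4] is robust and commutes with linear changes of coordinates, but its computation revisits the data repeatedly. Vemuri, Liu, Amari and Nielsen [1] introduced the total Bregman divergence and its *t*-center in order to obtain a closed form, $SL(n)$ equivariance and robustness together. Nock *et al.* [5] extended the construction to conformal divergences and gave sufficient conditions for bounded influence. Hua *et al.* [6] computed influence functions of several matrix versions.

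The $SL(n)$-equivariant *t*-center of [1] is in fact not robust, as a two-point example in Section II shows. One may therefore ask whether any other divergence, or any formula at all, achieves the three goals, and how many sums it must keep.

In this work, we answer this question up to constant factors for weighted populations with eigenvalues in $[1/L,L]$. The averaged features are fixed in advance, and the averages may then be processed in any way. Table I gives the number of averages that is necessary and sufficient to keep the bias below $\delta$ when a fixed fraction of the population consists of outliers. Equivariance raises this number exponentially, from a logarithm of $L/\delta$ to a power of it.

**TABLE I.** Least Number of Averages for $L\ge2$, $0<\delta\le1$ and Outlier Fraction $0<\varepsilon<1/2$, up to Factors Depending on $n$ and $\varepsilon$

| Equivariance | $n\times n$ tensors | DTI ($n=3$) |
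|---|---|---|
| None | $\log(L/\delta)$ | $\log(L/\delta)$ |
| Rotations, $n\ge3$ | $(L/\delta)^{n-2}$ | $L/\delta$ |
| $SL(n)$ or $GL(n)$, $n\ge2$ | $(L/\delta)^n$ | $(L/\delta)^3$ |

Other costs of equivariance are known. It limits breakdown points [7] and worsens the statistical error of robust mean estimation [8]. Tahmasebi and Weber [9] found an exponential gap between exact and approximate symmetry in the number of elements of a finite group over which a model is averaged. Lower bounds on the number of summed features are known for representing or approximating all continuous functions of a sample [10], [11]. These results do not bound the size of a single robust center, and we know of no earlier version of the power laws in Table I.

Several of our ingredients are classical. Locating quantiles from moments goes back to Chebyshev, Markov and Stieltjes [12] and is used in data sketches [13]. We turn a body into a tensor by the Binet–Legendre construction [14]. That a group structure restricts finite-dimensional statistics is familiar from exponential families [15]. Our decay estimate is modeled on coefficient bounds for Müntz polynomials [16].

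The paper proceeds as follows. Section II gives the definitions and the main theorem. Section III constructs the robust center and the divergence, and Section IV proves the matching lower bound. Section V treats smaller groups, and Section VI concludes.

## II. CLOSED-FORM CENTERS

### A. Definitions and Examples

Let $n\ge2$. An invertible matrix $g$ acts on SPD matrices by $g\cdot Q=gQg^\top$. This action preserves the Thompson distance

$$d(P,Q)=\min\{t\ge0:\ e^{-t}P\le Q\le e^tP\},$$

which is within a factor $\sqrt n$ of the Riemannian distance. Its balls are convex sets of matrices. For $L\ge2$, let

$$\Omega=\{Q:\ L^{-1}I\le Q\le LI\}.$$

A *population* is a finitely supported probability measure $\mu$ on $\Omega$. We write $\mu(f)$ for the average of $f$, and $[P]$ for the unit mass at $P$. A *center* $T$ assigns an SPD matrix to every population.

**Definition II.1:** A center is *closed-form of size* $k\ge1$ if

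$$T(\mu)=\Phi(\mu(\phi_1),\dots,\mu(\phi_k))\tag{1}$$

for some bounded Borel *features* $\phi_j:\Omega\to\mathbb R$ and some map $\Phi$. Nothing is assumed about $\Phi$.

**Definition II.2:** For a group $G\subset GL(n)$, a center is *$G$-equivariant* if $T(g\cdot\mu)=g\cdot T(\mu)$ whenever $g\in G$ and both $\mu$ and $g\cdot\mu$ are supported in $\Omega$.

**Definition II.3:** The *bias* of $T$ at level $\varepsilon\in(0,1/2)$ is the supremum of $d(T(\mu),P)$ over all $P$ and $\mu$ with $\mu(\{P\})\ge1-\varepsilon$.

The bias tests only populations whose inliers coincide, so a lower bound on it also applies to more demanding notions of robustness. Theorem III.2 treats dispersed inliers. If $\Phi$ is continuous, it suffices to require equivariance and the bias bound for equally weighted samples of every size, since both pass to limits of rational weights.

The means of [2] and [3] have the form (1), as do the weighted means of [1] and [5]. For instance, the total KL *t*-center [1, eq. (22)] is

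$$\big(\mu(wQ^{-1})/\mu(w)\big)^{-1},$$

where the weight $w(Q)$ depends only on $\det Q$. Let $Q_t=\operatorname{diag}(1/t,t,1,\dots,1)$ and $\mu=(1-\varepsilon)[I]+\varepsilon[Q_t]$. Since $w(Q_t)=w(I)$, the *t*-center has the eigenvalue $(1-\varepsilon+\varepsilon t)^{-1}$, which tends to $0$ as $t\to\infty$. Its influence function $I-Q_t^{-1}$ is unbounded. The robustness argument in [1, Theorem III.2] uses one fixed norm for gradients, whereas the norm in the total KL divergence varies with the data point.

### B. Main Theorem

Let $k_G(L,\delta)$ be the least size of a $G$-equivariant closed-form center with bias at most $\delta$ at level $\varepsilon$.

**Theorem II.4:** Fix $n\ge2$ and $0<\varepsilon<1/2$. For all $L\ge2$ and $0<\delta\le1$,

$$k_G(L,\delta)\asymp\begin{cases}(L/\delta)^n,&G=SL(n)\text{ or }GL(n),\\ (L/\delta)^{n-2},&G=SO(n),\ n\ge3,\\ \log(L/\delta),&G=\{I\},\text{ or }n=2\text{ and }G=SO(2),\end{cases}$$

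where the implied constants depend only on $n$ and $\varepsilon$.

The first line follows from Theorems III.2 and IV.4, and the others from Theorems V.1 and V.2.

All the lower bounds use one identity. Let $R_\theta$ be the rotation by $\theta$ in the first two coordinates, and let $P=\operatorname{diag}(p_1,\dots,p_n)$. The leading $2\times2$ block of $P^{-1}(R_\theta\cdot P)$ has determinant $1$ and trace $2+(p_1-p_2)^2\sin^2\theta/(p_1p_2)$. Therefore

$$2\sinh\frac{d(P,R_\theta\cdot P)}2=\frac{|p_1-p_2|}{\sqrt{p_1p_2}}\,|\sin\theta|.\tag{2}$$

## III. GAUSS CENTER

### A. Definition

Let $\nu$ be a finitely supported probability measure on $\mathbb R$. There is a unique probability measure with at most $m$ atoms that has the same moments as $\nu$ up to degree $2m-1$. It is the *Gauss rule* of $\nu$, and its atoms lie in the convex hull of the support of $\nu$ [12, Sec. 3.4]. It is obtained from the moments by a symmetric eigenvalue problem of order at most $m$ [17].

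For $v\in\mathbb R^n$, let $M(v)$ be the smallest median of the Gauss rule of the distribution of $v^\top Qv$ under $\mu$. The function $M$ is semialgebraic and homogeneous of degree two, and $|v|^2/L\le M(v)\le L|v|^2$. We define the *Gauss center* by

$$T_m(\mu)=\left(\frac{n+2}{\operatorname{vol}E}\int_Evv^\top\,dv\right)^{-1},\qquad E=\{v:M(v)\le1\}.\tag{3}$$

If $M(v)=v^\top Pv$, then (3) returns $P$. In particular, $T_1$ is the arithmetic mean. The definition does not involve $L$ or $\varepsilon$.

### B. Robustness

**Lemma III.1:** Let $J\subset[0,b]$ be a nonempty closed interval, $m\ge1$ and $0<\tau<1$. There is a polynomial $p$ of degree less than $2m$ such that $0\le p\le1$ on $[0,b]$, $p\ge1-\tau$ on $J$, and $p\le\tau$ on $[0,b]\setminus\tilde J$, where

$$\tilde J=\{s\in[0,b]:\ \operatorname{dist}(\sqrt s,\sqrt J)\le2\sqrt b/(\tau m)\}.$$

*Proof:* Put $s=b\sin^2(\theta/2)$ and $h=2/(\tau m)$. On the circle, take the indicator of the $h$-neighborhood of $\{\theta:s\in J\}$, and convolve it with the Fejér density

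$$\frac{\sin^2(mt)}{4\pi m\sin^2(t/2)}\le\frac{\pi}{4mt^2},\qquad|t|\le\pi.$$

The result is an even trigonometric polynomial of degree less than $2m$ with values in $[0,1]$. It is therefore a polynomial $p(s)$ of degree less than $2m$. The density has mass at most $\pi/(2mh)\le\tau$ outside $[-h,h]$. Thus $p\ge1-\tau$ on $J$, and $p\le\tau$ at angular distance more than $2h$ from $J$. Finally, $\sqrt s$ is a $\sqrt b/2$-Lipschitz function of $\theta$. ∎

**Theorem III.2:** The Gauss center is $GL(n)$-equivariant and closed-form of size at most $(4m)^n$. If a population on $\Omega$ gives mass at least $1-\varepsilon>1/2$ to $\{Q:d(Q,P)\le R\}$, then

$$d(T_m(\mu),P)\le(n+1)\left(R+\frac{20L}{(1-2\varepsilon)m}\right).\tag{4}$$

*Proof:* The Gauss rules depend only on $\mu((v^\top Qv)^j)$ for $1\le j<2m$. Take as features the coefficients of the polynomials $v\mapsto(v^\top Qv)^j$. They are indexed by monomials of degree less than $4m$ in $n$ variables, so there are at most $(4m)^n$ of them. Replacing $\mu$ by $g\cdot\mu$ replaces $M(v)$ by $M(g^\top v)$ and $E$ by $g^{-\top}E$. Equivariance follows from (3).

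Fix a unit vector $u$, and apply Lemma III.1 with $b=L$, $\tau=(1-2\varepsilon)/5$ and

$$J=[e^{-R}u^\top Pu,\ e^Ru^\top Pu]\cap[1/L,L].$$

The average of $p(u^\top Qu)$ is at least $1-\varepsilon-\tau$, and the Gauss rule integrates $p$ exactly. Hence the Gauss rule gives the interval $\tilde J$ mass at least $1-\varepsilon-2\tau>1/2$, and so $M(u)\in\tilde J$.

Thus $|\sqrt{M(u)}-\sqrt s|\le2\sqrt L/(\tau m)$ for some $s\in J$. Both $M(u)$ and $s$ are at least $1/L$, which gives $|\log M(u)-\log s|\le4L/(\tau m)$. Consequently, for all $v$,

$$e^{-a}v^\top Pv\le M(v)\le e^av^\top Pv,\qquad a=R+\frac{4L}{\tau m}.$$

In coordinates in which $P=I$, the set $E$ lies between the balls of radii $e^{-a/2}$ and $e^{a/2}$. Bounding the integral and the volume in (3) separately gives $e^{-(n+1)a}I\le T_m^{-1}\le e^{(n+1)a}I$. ∎

Taking $R=0$ and $m=\lceil20(n+1)L/((1-2\varepsilon)\delta)\rceil$ proves the upper bound in the first line of Theorem II.4.

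### C. A Robust Invariant Divergence

The same order is attained by minimizing a divergence, in the spirit of [1]. The *barycenter* of a nonempty bounded set will mean the centroid of its closed convex hull, taken within its affine hull. It commutes with invertible linear maps.

**Theorem III.3:** For $L\ge2$, $0<\delta\le1$ and $0<\varepsilon<1/2$, there is a smooth $GL(n)$-invariant function $D(P,Q)\ge0$, vanishing exactly when $P=Q$, with the following property. The barycenter of the minimizers of $Z\mapsto\mu(D(Z,\cdot))$ is a $GL(n)$-equivariant closed-form center of size $O_{n,\varepsilon}((L/\delta)^n)$ and bias at most $\delta$.

*Proof:* Choose $\tau\in(0,1/2)$ with

$$(1-\varepsilon)(1-\tau)(1-2\tau)^2>\varepsilon(1+\tau).\tag{5}$$

Let $u$ be uniform on the unit sphere. The zero set of a nonzero quadratic form has measure zero. By compactness, there is $\beta\in(0,1)$ such that $\Pr(|u^\top Au|\le\beta\|A\|)\le\tau$ for every symmetric $A\ne0$, where $\|A\|$ is the operator norm.

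Let $m=\lceil24L/(\tau\beta\delta)\rceil$, take $p$ from Lemma III.1 with $b=4L^2$ and $J=\{1\}$, and set

$$F(s)=(p(1)-p(s))^2+\tau\left(\frac{s-1}{L^2}\right)^{2m},\qquad D(P,Q)=\mathbb E\,F(u^\top P^{-1/2}QP^{-1/2}u).$$

The polynomial $F$ is nonnegative and vanishes only at $1$, so $D$ vanishes exactly when $P=Q$. Acting by $g$ on both arguments conjugates $P^{-1/2}QP^{-1/2}$ by an orthogonal matrix, so $D$ is invariant. The objective depends only on $\mu((v^\top Qv)^j)$ for $j<4m$, hence on at most $(8m)^n$ averages.

We have $F\le1+\tau$ on $[0,L^2]$, so $D\le1+\tau$ on $\Omega\times\Omega$. Also, $F(s)\ge(1-2\tau)^2$ whenever $s\ge0$ and $|s-1|>\beta\delta/2$. For $s\le4L^2$ this follows from Lemma III.1, and for $s>4L^2$ it follows from $\tau9^m\ge1$.

Suppose that $\mu(\{P\})\ge1-\varepsilon$ and $d(Z,P)>\delta$. Then $\|Z^{-1/2}PZ^{-1/2}-I\|>\delta/2$, so the objective at $Z$ is at least the left side of (5). At $P$ it is at most the right side.

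To ensure that minimizers exist for every population, add to $D$ the invariant term $\kappa\operatorname{tr}(P^{-1}Q+Q^{-1}P-2I)$, with $\kappa>0$ so small that this strict comparison persists. This adds at most $n^2$ features and makes the set of minimizers nonempty and compact. When $\mu(\{P\})\ge1-\varepsilon$, all minimizers lie within $\delta$ of $P$, and so does their barycenter. ∎

## IV. OPTIMALITY OF THE GAUSS CENTER

The features in (1) need not respect the group. We first show that equivariance leaves only a representation of the group available for separating tensors. We then show that a representation of dimension $k$ resolves no angle much smaller than $k^{-1/n}$. In this section, $c$ and $C$ denote positive constants that depend only on $n$.

### A. The Features That Survive Equivariance

Let $T$ be a $G$-equivariant center of the form (1) with bias at most $\delta$, and let $V=\operatorname{span}(1,\phi_1,\dots,\phi_k)$. Let $U\subset\Omega$, and let $\Gamma\subset G$ contain the identity and satisfy $g\cdot U\subset\Omega$ for all $g\in\Gamma$. Define spaces of functions on $U$ by

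$$V_g=\{Q\mapsto\phi(g\cdot Q):\phi\in V\},\qquad W=\bigcap_{g\in\Gamma}V_g.\tag{6}$$

**Lemma IV.1:** If $P,\tilde P\in U$ and $|f(P)-f(\tilde P)|\le(\varepsilon/2)\sup_U|f|$ for all $f\in W$, then $d(P,\tilde P)\le2\delta$.

*Proof:* For a population $\mu$ on $U$ and $g\in\Gamma$, we have $T(\mu)=g^{-1}\cdot T(g\cdot\mu)$. Thus $T(\mu)$ is determined by the averages of the functions in any one $V_g$.

By finite dimensionality, $W=V_{g_1}\cap\dots\cap V_{g_r}$ for some $g_i\in\Gamma$. Let $\mathcal V=\sum_iV_{g_i}$. Choose a finite set $F\subset U$ whose point evaluations span $\mathcal V^*$.

We claim that $T(\mu)=T(\nu)$ whenever the populations $\mu,\nu$ on $U$ agree on $W$ and both give positive mass to every point of $F$. In $\mathcal V^*$ we have $W^\perp=\sum_iV_{g_i}^\perp$. Hence

$$\nu-\mu=\sigma_1+\dots+\sigma_r+\sigma_0,$$

where $\sigma_i$, for $i\ge1$, is a signed measure on $F$ that annihilates $V_{g_i}$, and $\sigma_0$ annihilates $\mathcal V$. All these measures have total mass zero, because $1\in V_{g_i}$.

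Put $\mu_j=\mu+(j/N)(\nu-\mu)$ for $0\le j\le N$. Pass from $\mu_j$ to $\mu_{j+1}$ by adding $\sigma_1/N,\dots,\sigma_r/N,\sigma_0/N$ in this order. On $F$, the masses of $\mu_j$ have a positive lower bound independent of $j$ and $N$. For large $N$, every intermediate measure is therefore a population. No step changes $T$, which proves the claim.

Give $W$ the supremum norm. By the Hahn–Banach theorem, the unit ball of $W^*$ is the closed convex hull of the point evaluations and their negatives. In finite dimension, a convex set contains the interior of its closure. The hypothesis thus gives finitely supported nonnegative measures $\sigma^\pm$ on $U$, of combined mass at most $\varepsilon$, with

$$[P]-[\tilde P]=\sigma^+-\sigma^-\quad\text{on }W.$$

Since $1\in W$, their masses are equal. Let $\omega$ be uniform on $F$ with total mass $\varepsilon/2$. The measures $[P]+\sigma^-+\omega$ and $[\tilde P]+\sigma^++\omega$ agree on $W$ and have the same mass, which is at most $1+\varepsilon$. After normalization they have the same center, by the claim. They give mass at least $1-\varepsilon$ to $P$ and $\tilde P$, respectively, so this center is within $\delta$ of both. ∎

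### B. Spherical Functions

Let $G=SL(n)$, $K=SO(n)$ and $X=\{Q\text{ SPD}:\det Q=1\}$. Let $B(P,r)$ denote an open ball in $X$. We use the following standard facts [18, Ch. V].

1. Every finite-dimensional complex representation of $\mathfrak{sl}_n$ integrates to $SL(n,\mathbb C)$ and is a sum of irreducible representations $\pi_\lambda$. The highest weight $\lambda_1\ge\dots\ge\lambda_n$ has sum zero and integer differences. All weights lie in the convex hull of its permutations. We call $|\lambda|=\lambda_1-\lambda_n$ the *degree*.

2. Put $\ell_i=\lambda_i+(n+1)/2-i$. Weyl's formula states that $\dim\pi_\lambda=\prod_{i<j}(\ell_i-\ell_j)/(j-i)$.

3. By the Harish-Chandra isomorphism, the enveloping algebra has central elements $z_j$ of order at most $j$ such that $z(s)=\sum_{j=0}^ns^{n-j}z_j$ acts on every $\pi_\lambda$ as the scalar $\prod_i(s-\ell_i)$.

The numbers $\ell_i$ are strictly decreasing, belong to $(2n)^{-1}\mathbb Z$, and satisfy $|\ell_i|\le|\lambda|+n$. Every factor in Weyl's formula is at least $1$. Some gap $\lambda_p-\lambda_{p+1}$ is at least $|\lambda|/n$, and at least $n-1$ pairs satisfy $i\le p<j$. Hence

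$$\dim\pi_\lambda\ge(|\lambda|/n^2)^{n-1}.\tag{7}$$

We next recall Harish-Chandra's integral formula [19] with its short derivation. Let $e$ be a $K$-fixed vector of $\pi_\lambda$, and let $\xi$ be the coordinate along the highest weight vector in a weight basis. Write $g\in G$ as a lower triangular matrix with positive diagonal times a rotation. This gives

$$\xi(\pi_\lambda(g)e)=\xi(e)\prod_{j<n}\Delta_j(g\cdot I)^{(\lambda_j-\lambda_{j+1})/2},$$

where $\Delta_j$ is the $j$th leading principal minor. By irreducibility, $\xi(e)=0$ forces $e=0$. So a nonzero $K$-fixed vector $e_\lambda$, if one exists, is unique up to scale. Averaging over $K$ and applying $\xi$, we obtain

$$\int_K\pi_\lambda(rg)e_\lambda\,dr=\varphi_\lambda(g\cdot I)\,e_\lambda,\qquad\varphi_\lambda(Q)=\int_K\prod_{j<n}\Delta_j(r\cdot Q)^{(\lambda_j-\lambda_{j+1})/2}\,dr.\tag{8}$$

Concavity of the logarithm, applied in an eigenbasis of the leading $j\times j$ block, gives $\log\Delta_j(Q)\ge\sum_{i\le j}(\log Q)_{ii}$. For $Q\in X$, the right side has average zero over rotations of $Q$. Jensen's inequality then gives $\varphi_\lambda\ge1$.

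Fix a diagonal $Q_0\in X$ with strictly decreasing entries and $d(Q_0,I)\le1/40$. Then $\Delta_j(r\cdot Q_0)\ge1+c$ for $j<n$ and $r$ near the identity. In summary,

$$\varphi_\lambda\ge1\ \text{ on }X,\qquad\varphi_\lambda(Q_0)\ge ce^{c|\lambda|}.\tag{9}$$

A function on $X$ has *type* $\lambda$ if it has the form $g\cdot I\mapsto\zeta(\pi_\lambda(g)e_\lambda)$ for a linear functional $\zeta$. Put $U_j=B(I,\log L-j/10)$, and in (6) take

$$U=U_1,\qquad\Gamma=\{g\in G:d(g\cdot I,I)<1/10\}.$$

The set $\Gamma$ is open, is closed under inversion, and maps $U_{j+1}$ into $U_j$.

**Lemma IV.2:** There is a set $\Lambda$ of highest weights with $\sum_{\lambda\in\Lambda}\dim\pi_\lambda\le k+1$ such that every $f\in W$ agrees on $U_3$ with a sum $\sum_{\lambda\in\Lambda}f_\lambda$, where $f_\lambda$ has type $\lambda$.

*Proof:* Let $f\in W$ and $g\in\Gamma$. Since $f\in V_{g^{-1}}$, the function $f_g(Q)=f(g\cdot Q)$ on $U_2$ belongs to $V|_{U_2}$. Every linear functional on this space is a finite combination of point evaluations. Hence $g\mapsto f_g$ is bounded and Borel.

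For $\eta\in C_c^\infty(\Gamma)$, the integral $\int\eta(g)f_g\,dg$ belongs to $V|_{U_2}$. It is smooth, since its value at $Q$ is $\int\eta(gQ^{-1/2})f(g\cdot I)\,dg$. Thus the class of $f_g$ modulo the smooth members of $V|_{U_2}$ integrates to zero against every $\eta$. It follows that $f_g$ is smooth for almost every $g\in\Gamma$. For one such $g$, we conclude that $f$ is smooth on $g\cdot U_2\supset U_3$.

The map $g\mapsto f_g|_{U_3}\in V|_{U_3}$ is now smooth near the identity, because its coordinates are finite combinations of evaluations. Differentiating it shows that all iterated derivatives of $f$ under $\mathfrak{sl}_n$ belong to $V|_{U_3}$. Therefore $W|_{U_3}$ generates a complex $\mathfrak{sl}_n$-module $\mathcal M$ of smooth functions, with $\dim\mathcal M\le k+1$.

Let $\pi$ be the representation of $G$ on $\mathcal M^*$, and let $e(Q)\in\mathcal M^*$ be evaluation at $Q$. For $Y\in\mathfrak{sl}_n$,

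$$\frac d{dt}e(\exp(tY)\cdot Q)=\pi(Y)\,e(\exp(tY)\cdot Q)$$

as long as the path stays in $U_3$. Taking $Q=I$ and $Y$ skew-symmetric shows that $e(I)$ is $K$-fixed. Taking $Y$ symmetric and using the polar decomposition shows that $e(g\cdot I)=\pi(g)e(I)$ whenever $g\cdot I\in U_3$. Now decompose $\pi$ into irreducible representations and collect the terms of equal type. ∎

### C. Decay of High-Degree Components

By (7), the degrees in $\Lambda$ are $O(k^{1/(n-1)})$. This alone would give the exponent $n-1$ in Theorem II.4. The next lemma gives the sharp exponent. It shows that components of degree well above $k^{1/n}$ are too few to cancel one another, and must therefore be negligible inside a region where their sum is bounded.

**Lemma IV.3:** Let $m\ge1$ be an integer. Let $f=\sum_{\lambda\in\Lambda}f_\lambda$, where $f_\lambda$ has type $\lambda$ and $\sum_{\lambda\in\Lambda}\dim\pi_\lambda\le m^n$. For every $P\in X$ and every $\lambda\in\Lambda$ with $|\lambda|\ge Cm$,

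$$|f_\lambda(P)|\le e^{-c|\lambda|}\sup_{B(P,1/10)}|f|.$$

*Proof:* Let $\Sigma$ be the set of all numbers $\ell_i$ that arise from members of $\Lambda$. The weights of degree at most $m$ contribute $O(m)$ numbers, since these lie in $(2n)^{-1}\mathbb Z\cap[-m-n,m+n]$. By (7), there are at most $n^{2n-2}m$ other weights. Thus $|\Sigma|\le N$, where $N=C_1m$ for an integer $C_1\ge n$ depending only on $n$.

For a compactly supported complex measure $\sigma$ on $G$, define

$$(A_\sigma f)(x\cdot I)=\int_G\int_Kf(xrg\cdot I)\,dr\,d\sigma(g).$$

By (8), $A_\sigma$ multiplies functions of type $\lambda$ by $\hat\sigma(\lambda)=\int\varphi_\lambda(g\cdot I)\,d\sigma(g)$. If $d(g\cdot I,I)\le h$ on the support of $\sigma$, then

$$|A_\sigma f(Q)|\le\|\sigma\|\sup_{d(Z,Q)\le h}|f(Z)|,\tag{10}$$

where $\|\sigma\|$ is the total variation.

Set $h=1/(40N)$. Rescaling a fixed bump function in exponential coordinates gives a smooth probability density $\eta$ with this support property, whose derivatives of order $j\le n$ have $L^1$ norm at most $CN^j$. Let $\sigma_s=(z(s)\eta)\,dg$, where $z(s)$ acts through the left regular representation. Since $\int\pi_\lambda\,d\sigma_s=\pi_\lambda(z(s))\int\eta\,\pi_\lambda\,dg$, we have

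$$\|\sigma_s\|\le C(|s|+N)^n,\qquad\hat\sigma_s(\lambda)=\hat\eta(\lambda)\prod_i(s-\ell_i).$$

Here $\hat\eta(\lambda)\ge1$ by (9).

Fix $\lambda\in\Lambda$ with $t=|\lambda|/N\ge1$, and let $\Sigma_\lambda=\Sigma\setminus\{\ell_1,\dots,\ell_n\}$. Every other weight in $\Lambda$ has one of its $n$ numbers in $\Sigma_\lambda$. The product of the operators $A_{\sigma_s}$, $s\in\Sigma_\lambda$, therefore annihilates every component except $f_\lambda$. Follow it by the operator associated with the unit mass at $Q_0^{1/2}$, which multiplies $f_\lambda$ by $\varphi_\lambda(Q_0)$. The composite uses only values of $f$ within distance $Nh+1/40<1/10$ of $P$. By (9) and (10),

$$|f_\lambda(P)|\le C^Ne^{-c|\lambda|}\prod_{i=1}^n\prod_{s\in\Sigma_\lambda}\frac{|s|+N}{|s-\ell_i|}\ \sup_{B(P,1/10)}|f|.\tag{11}$$

For fixed $i$, the numbers $2n|s-\ell_i|$ are positive integers, and each value occurs at most twice. Also, $|s|+N\le|s-\ell_i|+3tN$. Using $N!\ge(N/e)^N$, we get

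$$\prod_{s\in\Sigma_\lambda}\frac{|s|+N}{|s-\ell_i|}\le\prod_{j=1}^N\left(1+\frac{6ntN}j\right)^2\le(7ent)^{2N}.$$

The coefficient of the supremum in (11) is thus at most $\big((Ct)^{2n}e^{-ct}\big)^N$. Once $t$ exceeds a constant depending on $n$, this is at most $e^{-ctN/2}=e^{-c|\lambda|/2}$. ∎

### D. The Lower Bound

**Theorem IV.4:** Let $L\ge2$ and $0<\varepsilon<1/2$. If an $SL(n)$-equivariant closed-form center of size $k$ has bias at most $\delta<\infty$, then

$$\sinh\delta\ge c\,\varepsilon L\,k^{-1/n}.\tag{12}$$

*Proof:* Put $m=\lceil(k+1)^{1/n}\rceil$, $a=e^{-2/5}L$ and $P=\operatorname{diag}(a,1/a,1,\dots,1)$. Then $a-1/a\ge L/4$, and $B(R_\theta\cdot P,1/10)\subset U_3$ for every $\theta$.

Let $f\in W$ satisfy $\sup_U|f|\le1$, and decompose it by Lemma IV.2. The group $\{R_\theta\}$ is conjugate over $\mathbb C$ to $\{\operatorname{diag}(e^{i\theta},e^{-i\theta},1,\dots,1)\}$. By fact 1, $\theta\mapsto f_\lambda(R_\theta\cdot P)$ is a trigonometric polynomial of degree at most $|\lambda|$. Recall Bernstein's inequality [16]: the derivative of a trigonometric polynomial is bounded by its degree times its supremum.

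Call $\lambda$ *high* if it meets the threshold $Cm$ of Lemma IV.3, where we may take $C\ge1$. A high component is bounded by $e^{-c|\lambda|}$ on the whole circle. There are at most $m^n$ of them, so

$$\sum_{\lambda\text{ high}}(1+|\lambda|)e^{-c|\lambda|}\le m^n\sup_{x\ge m}(1+x)e^{-cx}=O(1).$$

The sum of the high components and its derivative in $\theta$ are therefore $O(1)$. The remaining sum is then $O(1)$ as well, and it has degree $O(m)$. Bernstein's inequality gives

$$\left|\frac d{d\theta}f(R_\theta\cdot P)\right|\le C_2m$$

with $C_2\ge1$ depending only on $n$.

Take $\theta=\varepsilon/(2C_2m)$. Lemma IV.1 yields $d(P,R_\theta\cdot P)\le2\delta$, and (2) gives $2\sinh\delta\ge(L/4)\sin\theta$. Since $m\le3k^{1/n}$, this proves (12). ∎

For $\delta\le1$, (12) gives $k\ge(c\varepsilon L/\delta)^n$, which completes the first line of Theorem II.4. For fixed $k$ and $\varepsilon$, it gives $\delta\ge\log L-O(1)$. Always answering $I$ has bias $\log L$. Thus an $SL(n)$-equivariant closed form of fixed size improves on the worst case of ignoring the data by at most an additive constant.

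## V. SMALLER GROUPS

In this section, $L\ge2$, $0<\delta\le1$, and constants may depend on $n$ and $\varepsilon$.

### A. Rotations

**Theorem V.1:** For $n\ge3$, $k_{SO(n)}(L,\delta)\asymp(L/\delta)^{n-2}$. For $n=2$, $k_{SO(2)}(L,\delta)=O(\log(L/\delta))$.

*Proof:* For the lower bound, let $n\ge3$. In (6), take $\Gamma=SO(n)$ and let $U$ be the orbit of $P=\operatorname{diag}(L,1/L,\dots,1/L)$. Through the leading eigenvector, $W$ becomes a rotation-invariant space of even functions on the unit sphere. Its dimension is at most $k+1$, and its members are smooth by the mollification argument in Lemma IV.2.

Such a space is a sum of full spaces of spherical harmonics, and the space of degree $j$ has dimension at least $cj^{n-2}$ [19]. Hence $f(R_\theta\cdot P)$ is a trigonometric polynomial of degree $O(k^{1/(n-2)})$ for every $f\in W$. Bernstein's inequality, Lemma IV.1 and (2) give $\sinh\delta\ge cLk^{-1/(n-2)}$, as required.

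For the upper bound, let $n\ge2$ and $t=\delta/(4L)$. Choose $\eta\in(0,1)$ with $(1-\varepsilon)(2-\eta)>2\varepsilon$. Choose $\alpha\in(0,1/2]$ such that $\cos\pi x\le-1+\eta$ on $[1,1+2\alpha]$, and an integer $q$ with $2\cos^{2q}\alpha\le\eta$.

Let $\hat Q$ be obtained from $Q$ by rounding its eigenvalues down to the grid $\{L^{-1}e^{j\delta/4}:j\ge0\}$. If the $i$th largest eigenvalue of $Q$ exceeds the next one, let $\Pi_i(Q)$ be the projection onto the top $i$ eigenvectors, and put $H_i(Q)=2\Pi_i(Q)-I$. Otherwise put $H_i(Q)=0$. Let $V$ be spanned by:

- the digits, written as $\pm1$, of a binary code for the spectrum of $\hat Q$;
- the polynomials of degree at most $q$ in the entries of each $H_i$;
- the real and imaginary parts of $(z^\top H_iz)^p$, where $z\in\mathbb C^n$, $z^\top z=0$, and $p\le\pi/t$ has the form $\lceil(1+\alpha)^j\rceil$.

This space is rotation invariant. The first family has $O(\log(L/\delta))$ members, and the second spans $O(1)$ dimensions. For fixed $p$, the third spans $O(p^{n-2})$ dimensions, because forms of degree $2p$ in $z$, taken modulo $z^\top z$, have dimension

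$$\binom{2p+n-1}{n-1}-\binom{2p+n-3}{n-1}.$$

Summing over the geometric sequence of exponents shows that $\dim V$ has the claimed order.

We claim that if $P,\tilde P\in\Omega$ and $d(P,\tilde P)>\delta$, then some $f\in V$ satisfies

$$|f|\le1\text{ on }\Omega,\qquad f(P)=1,\qquad f(\tilde P)\le-1+\eta.\tag{13}$$

If the rounded spectra differ, a digit or its negative works. Otherwise, let $a_1\ge\dots\ge a_n$ be the common rounded spectrum. Then

$$\hat P^{1/2}=\sqrt{a_n}\,I+\sum_{i:\,a_i>a_{i+1}}(\sqrt{a_i}-\sqrt{a_{i+1}})\,\Pi_i(P),$$

and similarly for $\tilde P$. Suppose that $\|\Pi_i(P)-\Pi_i(\tilde P)\|\le t$ for every $i$ in this sum. The two square roots would then differ in norm by at most $\sqrt L\,t$, so the rounded tensors would be within distance $2\log(1+Lt)\le\delta/2$. Rounding moves each tensor by at most $\delta/4$, so this contradicts $d(P,\tilde P)>\delta$.

For some $i$, the largest principal angle $\theta$ between the two eigenspaces therefore lies in $(t,\pi/2]$. On the corresponding principal plane, $H_i(P)$ and $H_i(\tilde P)$ are the reflections in the lines spanned by $u$ and $u\cos\theta+v\sin\theta$, for an orthonormal pair $u,v$. The vector $z=(u+\mathrm iv)/\sqrt2$ satisfies $z^\top z=0$ and

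$$z^\top H_i(P)z=1,\qquad z^\top H_i(\tilde P)z=e^{2\mathrm i\theta},\qquad|z^\top H_iz|\le1\text{ on }\Omega.$$

If $\theta>\alpha$, take $f=2\big((1+\operatorname{Re}z^\top H_iz)/2\big)^q-1$. If $\theta\le\alpha$, put $x=\pi/(2\theta)\ge1/\alpha$. Some admissible exponent satisfies

$$x\le p\le(1+\alpha)x+1\le(1+2\alpha)x\le\pi/t,$$

and we take $f=\operatorname{Re}\big((z^\top H_iz)^p\big)$. This proves (13).

Let $\mathcal C(\mu)$ consist of those $P\in\Omega$ that carry mass at least $1-\varepsilon$ in some population agreeing with $\mu$ on $V$. This set has diameter at most $\delta$. Otherwise, by (13), two such populations would have averages of $f$ differing by at least $(1-\varepsilon)(2-\eta)-2\varepsilon>0$. Define $T(\mu)$ to be the barycenter of $\mathcal C(\mu)$, or $I$ if the set is empty. This center is equivariant, has size at most $\dim V$, and has bias at most $\delta$. ∎

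### B. No Equivariance

**Theorem V.2:** We have $k_{\{I\}}(L,\delta)\asymp\log(L/\delta)$. The upper bound holds even if the center must be within $\delta$ of every $P\in\Omega$ whose closed $\delta/8$-ball has mass greater than $1/2$.

*Proof:* Let $P=\operatorname{diag}(L,1/L,\dots,1/L)$. Consider the tensors $R_\theta\cdot P$, where $\theta$ runs through the multiples of $5\delta/L$ in $[0,\pi/2]$. There are at least $L/(4\delta)$ of them, and by (2) their mutual distances exceed $2\delta$. Apply Lemma IV.1 with $U=\Omega$ and $\Gamma=\{I\}$. The corresponding evaluations are $\varepsilon/2$-separated in the unit ball of $V^*$. Comparing volumes gives $L/(4\delta)\le(1+4/\varepsilon)^{k+1}$, which proves the lower bound.

For the upper bound, put $r=\delta/8$ and choose a maximal $r$-separated set $\{P_i\}\subset\Omega$. Since $d(P,Q)\le L\|P-Q\|$ on $\Omega$, it has at most $(CL^2/\delta)^{n^2}$ points. Partition $\Omega$ into Borel cells, the $i$th lying within distance $r$ of $P_i$. The closed ball $B_i$ of radius $2r$ about $P_i$ meets at most $C$ cells. To see this, move $P_i$ to $I$, near which $d$ is comparable to the operator norm, and compare volumes.

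If $d(P_i,P_j)>6r$, no cell meets both $B_i$ and $B_j$. Assign independent random signs to the cells. With probability at least $4^{-C}$, the resulting function equals $1$ on $B_i\cap\Omega$ and $-1$ on $B_j\cap\Omega$. By a union bound, some family of $O(\log(L/\delta))$ sign functions separates every such pair in this way. Use these functions as features.

Call $P_j$ a *candidate* if some population with the observed averages gives $B_j$ mass greater than $1/2$. Any two candidates are within $6r$ of each other, since otherwise one average would be both positive and negative. Return the first candidate, or $I$ if there is none. If the closed $r$-ball about $P$ has mass greater than $1/2$, then some $P_i$ within $r$ of $P$ is a candidate. The output is then within $7r<\delta$ of $P$. ∎

The lower bound of Theorem V.2 also applies to $SO(2)$-equivariant centers. This completes the proof of Theorem II.4.

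## VI. CONCLUSION

We have determined, up to factors depending on $n$ and $\varepsilon$, how many fixed averages a robust center of SPD tensors needs when the eigenvalues lie in $[1/L,L]$. The three properties sought in [1] can be combined on every such range, for any outlier fraction below one half, by an explicit formula or by minimizing an invariant divergence. Bias $\delta\le1$ then requires on the order of $(L/\delta)^n$ averages, and no choice of divergence, weights or post-processing lowers this order. Without equivariance, logarithmically many averages suffice.

The lower bounds concern formulas that serve weighted populations of every size. They do not cover procedures that store a sample of fixed size, or that choose new features after seeing earlier averages. We have not optimized the constants or tested the Gauss center on images. The sharp dependence on $\varepsilon$, and the trade-off between the number of averages and the number of passes over the data, are left open.
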